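# Exponential Stabilization of Multiple Systems by Fixed-Weight Neural Networks

Claude

*Autonomous unpublished manuscript*

A recurrent network with fixed weights can sometimes control several systems without being told which one it is connected to. We determine exactly when this is possible for local exponential stabilization in continuous time. The systems may form any compact $C^1$ family with a common equilibrium and stabilizable, detectable linearizations. The only obstruction is topological, and it depends on the transfer functions along the nonnegative real axis. When it is present, no finite network of smooth and ReLU units succeeds. When it is absent, a ReLU network succeeds by exciting the system and computing its own gating signal, and for linear systems it succeeds globally. A single-input family can be stabilized as soon as each pair in it can, which is false for linear controllers and for smooth networks. With at least two outputs, almost every finite family can be stabilized. We give no bound on network size.

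## 1 Introduction

Back & Chen (2002) asked how one network with fixed weights can serve for many dynamical systems. Extending Chen & Chen (1995), they showed that a gating input can select among a compact family of operators. Near-optimal rates for such multiple operator approximation are now known (Weihs & Schaeffer 2026). These theorems supply the network with the identity of the system. In the experiments behind the question, the network had to infer it (Feldkamp, Puskorius & Moore 1997, Hochreiter, Younger & Conwell 2001). Feldkamp & Puskorius (1997) even trained one network to stabilize three unrelated plants. In that setting the network must generate the data from which it recognizes the plant, while driving those same data to zero.

For linear time-invariant controllers, this is the *simultaneous stabilization* problem. For two plants it is decided by a parity condition on the nonnegative real axis (Vidyasagar & Viswanadham 1982). For three, real-axis conditions do not suffice (Blondel, Gevers, Mortini & Rupp 1994), and there is no rational criterion (Blondel & Gevers 1993). The threshold in a well-known one-parameter instance was determined only recently (Ji, Wang & Yu 2026).

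More is possible with periodic controllers (Khargonekar, Poolla & Tannenbaum 1985), with adaptive gains that do not return to rest (Nussbaum 1983), or with switching (Fu & Barmish 1986, Narendra, Balakrishnan & Ciliz 1995). Ho-Mock-Qai & Dayawansa (1999) treat countable families by nonlinear state feedback. In the closest recent work, Shakouri, Heidema & van Waarde (2026) stabilize every compact set of stabilizable linear systems by time-invariant nonlinear dynamic feedback, in discrete time and with the state measured. These results do not say when a finite network can bring both the plant and itself exponentially to rest. We will see that sometimes no network can, even though a Lipschitz controller does.

The next section gives a necessary and sufficient condition, for output feedback and any number of inputs (Theorem 1). It shows that real-axis conditions, which fail for linear controllers, give the complete answer for ReLU networks. We then make the condition explicit for single-input families (Theorem 2) and verify it for generic finite families with at least two outputs (Theorem 3).

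The construction uses several existing ideas: the gated sum of Back & Chen, continuous mixing of controllers (Kuipers & Ioannou 2010), a filtered covariance matrix (Kreisselmeier 1977), and self-excitation (Kreisselmeier & Smith 1986). The new step is to obtain excitation from the roughness of a static feedback, and to show that only real exponential motions can escape it.

## 2 Stabilization of Multiple Systems

### 2.1 Plants, Networks and Homogeneous Systems

Let $\Theta$ be a compact metric space. The plant with index $\theta\in\Theta$ is

$$\dot x=f_\theta(x,u),\qquad y=h_\theta(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ y\in\mathbb R^p. \tag{1}$$

**Standing assumptions.** The maps $f_\theta,h_\theta$ are $C^1$ and vanish at the origin. Their derivatives are jointly continuous in $\theta$ and their arguments. Each linearization $(A_\theta,B_\theta,C_\theta)$ at the origin is stabilizable and detectable.

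We write $P_\theta(s)=C_\theta(s-A_\theta)^{-1}B_\theta$ and often drop the subscript. A *controller* is a finite-dimensional system

$$\dot w=F(w,y),\qquad u=H(w,y), \tag{2}$$

where $F,H$ are continuous, vanish at the origin, and do not depend on $\theta$. It *stabilizes the family* if $(x,w)=0$ is locally exponentially stable for every $\theta$.

A controller is *regular* if $(F,H)$ is locally Lipschitz and has one-sided directional derivatives at the origin. This includes every finite network composed of affine maps, products, $C^1$ activations, ReLUs and maxima. *Homogeneous* will mean positively homogeneous of degree one.

The input-output pairs of real exponential motions form the subspaces

$$G_\theta(\lambda)=\{(u,Cx):\lambda x=Ax+Bu\}\quad(0\le\lambda<\infty),\qquad G_\theta(\infty)=\mathbb R^m\times\{0\}.$$

To parametrize them we use the following standard facts (Zhou, Doyle & Glover 1996). The equation $A^\top\Pi+\Pi A-\Pi BB^\top\Pi+C^\top C=0$ has a unique symmetric solution for which $\hat A=A+BD$ is Hurwitz, where $D=-B^\top\Pi$. This solution is continuous in $\theta$. The matrix

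$$T_\theta(s)=\begin{pmatrix}M(s)\\N(s)\end{pmatrix}=\begin{pmatrix}I+D(s-\hat A)^{-1}B\\ C(s-\hat A)^{-1}B\end{pmatrix}$$

is the unique normalized right coprime factorization of $P_\theta$ with $M(\infty)=I$, so it depends only on $P_\theta$. It is injective for $\operatorname{Re}s\ge0$.

For such $s$, the substitution $e=u-Dx$ turns $sx=Ax+Bu$ into $x=(s-\hat A)^{-1}Be$, and then $(u,Cx)=T_\theta(s)e$. Hence $G_\theta(\lambda)$ is the range of $T_\theta(\lambda)$.

The set $Z=\{T_\theta\}$ is compact in the supremum norm on the right half-plane. We write $z$ for a point of $Z$, and $T_z,M_z$ for the corresponding matrices. By compactness, $|T_z(\lambda)e|$ is comparable to $|e|$, uniformly in $z\in Z$ and $\lambda\in[0,\infty]$.

We need two lemmas. The first is a form of the familiar robustness of homogeneous systems (compare Rosier 1992).

**Lemma 1** *Let $E_\theta(\zeta)$ be a vector field on $\mathbb R^d$, jointly continuous in $(\theta,\zeta)$, with $E_\theta(2\zeta)=2E_\theta(\zeta)$. Suppose that no equation $\dot\zeta=E_\theta(\zeta)$ has a nonzero bounded solution on $(-\infty,0]$. Then there are $\epsilon,\Gamma,\mu>0$ such that, for every $\theta$, every locally Lipschitz curve with $|\dot\zeta-E_\theta(\zeta)|\le\epsilon|\zeta|$ almost everywhere satisfies $|\zeta(t)|\le\Gamma e^{-\mu t}|\zeta(0)|$ for $t\ge0$.*

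**Proof.** For $\epsilon\le1$ these curves satisfy $|\dot\zeta|\le\mathrm{const}\,|\zeta|$. There is an integer $j$ such that, for $\epsilon=1/j$, no nonzero curve of this kind has $|\zeta|\le2|\zeta(0)|$ throughout $[-j,0]$. Otherwise we could rescale such curves by powers of two so that $1\le|\zeta(0)|\le2$, and the Arzelà–Ascoli theorem would give a forbidden solution.

Thus, on a nonzero curve, every $t\ge j$ has a predecessor $t'\in[t-j,t)$ with $|\zeta(t')|>2|\zeta(t)|$. Iterating reaches $[0,j)$ after finitely many steps, and their number is at least $t/j-1$. Growth on $[0,j]$ is bounded, so the estimate follows. □

**Lemma 2** *For every $d$ there is a bounded continuous $\varphi:\mathbb R^d\to\mathbb R^m$ such that $a\cdot\varphi(\omega(t))$ has infinite total variation for every $a\ne0$ and every nonconstant Lipschitz curve $\omega$ on a compact interval.*

**Proof.** Let $(i_l,j_l)$ take each value in $\{1,\dots,m\}\times\{1,\dots,d\}$ infinitely often. With $\mathbf e_i$ the standard basis, put

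$$\varphi(\omega)=\sum_{l\ge1}\frac{\cos(\pi (l!)^2\omega_{j_l})}{l!}\,\mathbf e_{i_l}.$$

Choose $i,j$ and $t_0<t_1$ with $a_i\neq0$ and $b=|\omega_j(t_1)-\omega_j(t_0)|>0$. Take a large $l$ with $(i_l,j_l)=(i,j)$. Consider the first times after $t_0$ at which $\omega_j$ reaches the successive points of $(l!)^{-2}\mathbb Z$ between $\omega_j(t_0)$ and $\omega_j(t_1)$. They form a partition with $S\ge b(l!)^2-2$ steps.

Along this partition, term $l$ has variation $2|a_i|S/l!$. The later terms contribute at most $2|a|S\sum_{k>l}1/k!$, and the earlier ones contribute $O(\sum_{k<l}k!)$. Both contributions are $o(S/l!)$, and $S/l!\to\infty$. □

### 2.2 A Necessary and Sufficient Condition

For an integer $r\ge0$, collect the real exponential motions of all the plants in the compact set

$$\Sigma_r=\Big\{(\lambda,u,y,v):\ \lambda\in[0,\infty],\ (u,y)\in\bigcup_\theta G_\theta(\lambda),\ v\in\mathbb R^r,\ |(u,y,v)|=1\Big\}.$$

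**Condition (R).** For some $r\ge0$ there is a continuous map $\rho:\Sigma_r\to\mathbb R^{m+r}\setminus\{0\}$ with $\rho(\infty,u,0,v)=(u,v)$.

Equivalently, some $\Sigma_r$ retracts onto its sphere at $\lambda=\infty$. We always extend $\rho$ homogeneously in $(u,y,v)$.

**Theorem 1** *Under the standing assumptions, the following are equivalent.*

*(a) A regular controller stabilizes the family.*

*(b) Condition (R) holds.*

*(c) The family is stabilized by a controller in which $(F,H)$ is a ReLU network with two hidden layers and no biases.*

*The network in (c) can be chosen so that the exponential estimate, and the neighbourhood on which it holds, are independent of $\theta$. For linear plants the estimate is global. There are also $\epsilon_0,\Delta>0$ such that these conclusions persist when $\theta(t)$ is $\epsilon_0$-Lipschitz between jumps at least $\Delta$ apart, the state being continuous at jumps.*

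**Proof.** Clearly (c) implies (a).

Assume (a), and let $(F_0,H_0)$ be the directional derivative of $(F,H)$ at the origin. It is Lipschitz and homogeneous. If $E$ is the closed-loop vector field for a given $\theta$, then $E(\epsilon\,\cdot)/\epsilon$ converges locally uniformly, as $\epsilon\downarrow0$, to

$$E^0(x,w)=\big(Ax+BH_0(w,Cx),\ F_0(w,Cx)\big).$$

The exponential estimate passes to the limit. If $E^0(\zeta)=\lambda\zeta$ with $\lambda\ge0$, then $e^{\lambda t}\zeta$ is a solution, so $\zeta=0$. Take $r=\dim w$ and define

$$\rho(\lambda,u,y,v)=\big(u-H_0(w,y),\ \lambda w-F_0(w,y)\big),\qquad w=\frac{v}{1+\lambda}.$$

This extends continuously to $\lambda=\infty$ with value $(u,v)$. A zero at finite $\lambda$ would give $E^0(x,w)=\lambda(x,w)$ for some $\theta$ and some $x$ with $y=Cx$. Then $x=0$ and $w=0$, so $(u,y,v)=0$, which is excluded. This proves (b).

Now assume (b). Append $r$ inputs that have no effect on the plant. The enlarged family satisfies (R) with $r=0$, and a controller for it controls the original family when its extra outputs are discarded. We therefore take $r=0$, and from now on use $v$ for a pair $(u,y)$. Until Step 5 the plants are replaced by their linearizations.

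*Step 1: a bank of controllers.* Pass the signals through the filter

$$\dot\xi_1=-\xi_1+(u,y),\qquad \dot\xi_j=-\xi_j+\xi_{j-1}\quad(2\le j\le L). \tag{3}$$

Its transfer function is $\Xi(s)v=((s+1)^{-j}v)_{j=1}^L$, with $\Xi(\infty)=0$. We construct $L\ge2n+1$, a constant $\nu>0$ and a finite gated sum

$$k(\sigma,z,\xi)=\sum_{i\ge0}c_i(\sigma,z)\,k_i(\xi).$$

Here the $k_i$ are Lipschitz and homogeneous, and the $c_i$ form a Lipschitz partition of unity on $[0,1]\times Z$. The sum will have three properties.

(i) $c_0(0,z)=1$ for all $z$.

(ii) $k(1,z,\xi)=K_z\xi$ is linear, and $u=K_z\xi$ stabilizes plant $\theta$ together with (3) whenever $z=T_\theta$.

(iii) $|M_z(\lambda)e-k(\sigma,z,\Xi(\lambda)T_z(\lambda)e)|\ge\nu|e|$ for all $\sigma,z,e$ and $\lambda\ge0$.

Put

$$g(\sigma,z,\lambda,e)=\rho(\lambda',T_z(\lambda')e),\qquad \lambda'=\lambda+\tan(\pi\sigma/2)\in[0,\infty].$$

This map is continuous, and it equals $e$ when $\sigma=1$ or $\lambda=\infty$. By compactness, $|g|\ge2\nu|e|$ for some $0<\nu\le1/2$. Say that a Lipschitz homogeneous map $k_*$ *fits* $(\sigma,z)$ if

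$$\max_{\lambda\in[0,\infty],\,|e|=1}\big|M_z(\lambda)e-k_*(\Xi(\lambda)T_z(\lambda)e)-g(\sigma,z,\lambda,e)\big|<\nu .$$

This condition is convex in $k_*$ and open in $(\sigma,z)$, and it implies the inequality in (iii).

First consider $\sigma=1$ and $z=T_\theta$. Choose $O$ with $A+OC$ Hurwitz, and let $Q(s)=D(s-A-OC)^{-1}[B,\,-O]$. The identity $(s-A-OC)(s-\hat A)^{-1}B=BM-ON$ gives $M-QT_z=I$. As a function of $1/(s+1)$, the matrix $Q$ is holomorphic near the closed disc with diameter $[0,1]$ and vanishes at $0$. On that disc it is therefore a uniform limit of real polynomials without constant term. So for large $L$ some matrix $K$ satisfies

$$\sup_{\operatorname{Re}s\ge0}\|M_z(s)-K\Xi(s)T_z(s)-I\|<\nu. \tag{4}$$

Condition (4) is convex in $K$ and open in $z$. Finitely many matrices thus serve for all $z$. Padding them with zeros, we fix a common $L\ge2n+1$.

A matrix satisfying (4) fits $(1,z)$. It is also stabilizing. Indeed, a closed-loop eigenvector $(x,\xi)$ with eigenvalue $s$, $\operatorname{Re}s\ge0$, gives $(M_z-K\Xi T_z)(s)e=0$ for $e=K\xi-Dx$. Then $e=0$, and hence $x=0$ and $\xi=0$.

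For the other values of $\sigma$ we use the following fact. Let $S$ be a compact set of pairs $(\lambda,v)$ with $|v|=1$, and let $d:S\to\mathbb R^m$ be continuous and zero where $\lambda=\infty$. Then $d$ is a uniform limit of functions $k_*(\Xi(\lambda)v)$ with $k_*$ Lipschitz and homogeneous.

To prove it, we may use a cutoff and assume that $d$ vanishes for large $\lambda$. The map $(\lambda,v)\mapsto\Xi(\lambda)v/|\Xi(\lambda)v|$, extended by $(v,0,\dots,0)$ at infinity, is continuous and injective because $L\ge2$. So $d/|\Xi(\lambda)v|$ defines a continuous function on a compact subset of the unit sphere. Approximate it by a polynomial $q$ and take $k_*(\xi)=|\xi|q(\xi/|\xi|)$.

Applied to $d=u-\rho$ on $\Sigma_0$, the fact gives one map $k_0$ that fits $(0,z)$ for every $z$. For fixed $(\sigma,z)$, apply it to $d=M_z(\lambda)e-g$ on $\{(\lambda,T_z(\lambda)e):|T_z(\lambda)e|=1\}$. This gives a map that fits $(\sigma,z)$.

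Assign to each of these maps the open set of points that it fits, restricted as follows:

- For $k_0$, require $\sigma<1$.
- For the matrices $K$, require $\sigma>0$ and (4).
- For the remaining maps, require $0<\sigma<1$.

These sets cover $[0,1]\times Z$. Take a finite subcover, and let $c_i$ be the distance to the complement of its $i$th set, normalized so that $\sum c_i=1$. Property (i) holds because only the set of $k_0$ meets $\sigma=0$. Convexity gives (ii) and (iii).

*Step 2: excitation and memory.* Write $X=(x,\xi)$. With $z=T_\theta$, the plant and filter take the form

$$\dot X=\mathcal A_\theta X+\mathcal B_\theta(u-K_z\xi).$$

The matrices $\mathcal A_\theta$ are Hurwitz and continuous in $\theta$. Hence $\|e^{t\mathcal A_\theta}\|\le\Gamma e^{-3\gamma t}$ for some $\Gamma,\gamma>0$, all $\theta$ and all $t\ge0$.

Let $\psi(\xi)=\eta|\xi|\varphi(\xi/|\xi|)$, with $\varphi$ from Lemma 2 and $\psi(0)=0$. Fix $\eta>0$ so small that

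$$|\psi(\Xi(\lambda)T_z(\lambda)e)|<\nu|e|\qquad(e\ne0,\ \lambda\ge0,\ z\in Z), \tag{5}$$

and that, by Gronwall's inequality, the feedback $u=K_z\xi+\psi(\xi)$ gives

$$|X(t)|\le\Gamma e^{-2\gamma(t-s)}|X(s)|\qquad(t\ge s). \tag{6}$$

Choose $\Gamma_0$ with $|k_i(\xi)|+|\psi(\xi)|\le\Gamma_0|\xi|$ for all $i$. Add to the controller a symmetric matrix state $R$, governed by

$$\dot R=-\gamma R+\xi\xi^\top/|\xi|, \tag{7}$$

where the last term is zero at $\xi=0$. Put $\tau=\operatorname{tr}R$.

A *bounded past* is a nonzero bounded solution $(X,R)$ on $(-\infty,0]$, for some $\theta$ and some measurable input with $|u|\le\Gamma_0|\xi|$. On a bounded past,

$$R(t)=\int_{-\infty}^te^{-\gamma(t-s)}\frac{\xi\xi^\top}{|\xi|}\,ds,\qquad X(t)=\int_{-\infty}^te^{(t-s)\mathcal A_\theta}\mathcal B_\theta(u-K_z\xi)\,ds. \tag{8}$$

Comparing the integrals gives $|X|\le\Gamma_1\tau$ for a uniform constant $\Gamma_1$. Moreover $X$ never vanishes, because $|\dot X|\le\mathrm{const}\,|X|$ and $X\equiv0$ would force $R\equiv0$. Thus $\tau>0$.

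*Step 3: reading the gate from the memory.* Let $\mathcal D$ be causal convolution with $e^{-t}$. On a bounded past, $\xi_j=\mathcal D^j(u,y)$ and $(I-\mathcal D(A+I))x=\mathcal DBu$. Therefore $\alpha_\theta(\mathcal D)y=\beta_\theta(\mathcal D)u$, where

$$\alpha_\theta(\mathcal D)=\det(I-\mathcal D(A+I)),\qquad \beta_\theta(\mathcal D)=\mathcal D\,C\operatorname{adj}(I-\mathcal D(A+I))B.$$

These are polynomials of degree at most $n$. Substituting $1/(s+1)$ for $\mathcal D$ in $\beta_\theta/\alpha_\theta$ gives $P_\theta(s)$.

Split $\xi$ into its input and output parts $\xi^u,\xi^y$. For a polynomial $q=\sum_{j<L}q_j\mathcal D^j$, write $q[\xi^u]=\sum_jq_j\xi^u_{j+1}$, and similarly for $\xi^y$. Define

$$V_\theta=\{\xi:\ (q\alpha_\theta)[\xi^y]=(q\beta_\theta)[\xi^u]\text{ for all scalar }q\text{ of degree}\le n\}.$$

On a bounded past, $\xi(t)\in V_\theta$. By (8), the pair $(\xi,R)$ then lies in the cone

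$$\mathcal C=\{(\xi,R):\ R\succeq0,\ \tau>0,\ |\xi|\le\Gamma_1\tau,\ \operatorname{range}R\subseteq V_\theta\text{ for some }\theta\}.$$

This cone meets the unit sphere in a compact set. On $\mathcal C$ define the *excitation*

$$\kappa=\lambda_{\min}(R^u)/\tau,$$

where $R^u$ is the diagonal block of $R$ corresponding to $\xi^u$.

Suppose that $\kappa>0$ and $\operatorname{range}R\subseteq V_\theta\cap V_{\theta'}$. Then $(\alpha_{\theta'}\beta_\theta-\alpha_\theta\beta_{\theta'})[\xi^u]=0$ on the range of $R$. Since $R^u$ is invertible, $\xi^u$ takes all values there, so $P_\theta=P_{\theta'}$. Thus $R$ determines a point $z(R)=T_\theta$ of $Z$. It does so continuously, because $\Theta$ is compact and the range condition is closed in $(R,\theta)$.

For $0<\delta<1$, let $\sigma$ be $2+\log\kappa/|\log\delta|$ clipped to $[0,1]$. So $\sigma=0$ when $\kappa\le\delta^2$, and $\sigma=1$ when $\kappa\ge\delta$. By (i), the gates $\hat c_i=c_i(\sigma,z(R))$ are well defined and continuous on all of $\mathcal C$, including where $\kappa=0$. They are invariant under positive scaling.

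Extend them to all nonzero $(\xi,R)$ by applying Tietze's theorem on the unit sphere and then projecting onto the probability simplex. Our controller consists of (3), (7) and

$$u=\sum_i\hat c_i(\xi,R)\,k_i(\xi)+\psi(\xi). \tag{9}$$

It is continuous and homogeneous, and it satisfies $|u|\le\Gamma_0|\xi|$. On a bounded past of plant $\theta$, with $z=T_\theta$, it reads

$$u(t)=k(\sigma(t),z,\xi(t))+\psi(\xi(t)). \tag{10}$$

None of the constants chosen so far depends on $\delta$.

*Step 4: for small $\delta$, the closed loop has no bounded past.* Suppose that bounded pasts exist for a sequence $\delta\to0$. On each of them, $e^{\gamma t}R^u(t)$ is nondecreasing in the matrix order, and $\frac{d}{dt}(e^{\gamma t}\tau)=e^{\gamma t}|\xi|\le\Gamma_1e^{\gamma t}\tau$. Hence, for $s\le t$,

$$\kappa(t)\ge\kappa(s)\frac{e^{\gamma s}\tau(s)}{e^{\gamma t}\tau(t)}\ge\kappa(s)e^{-\Gamma_1(t-s)},\qquad \sigma(t)\ge\sigma(s)-\frac{\Gamma_1(t-s)}{|\log\delta|}. \tag{11}$$

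We first show that the excitation is small in the remote past. Put $\Gamma_2=1+\Gamma\Gamma_1/\gamma$, and suppose that $\kappa(s)\ge2\Gamma_2\delta$. From time $s$, for as long as $\kappa\ge\delta$, estimate (6) applies and gives

$$e^{\gamma t}\tau(t)\le\Gamma_2e^{\gamma s}\tau(s).$$

By (11), this implies $\kappa(t)\ge2\delta$. By continuity both bounds persist until time $0$, and so $\tau(0)\le\Gamma_2e^{\gamma s}\tau(s)$. Since $\tau$ is bounded and $\tau(0)>0$, this is impossible for sufficiently negative $s$.

Thus $\kappa<2\Gamma_2\delta$ on a left half-line. Choose a time there at which $\tau$ exceeds half its supremum on that half-line. Shift this time to $0$ and rescale by a power of two, to obtain

$$\tau(0)\ge1,\qquad \tau\le4\quad\text{and}\quad\kappa<2\Gamma_2\delta\quad\text{on }(-\infty,0].$$

Now let $\delta\to0$. Along a subsequence, $\theta$ converges and $(X,R)$ converges locally uniformly. By (11) and Helly's selection theorem, we may also assume that $\sigma$ converges pointwise to a *nondecreasing* function. By dominated convergence, the limit is a bounded past satisfying (10) with this monotone $\sigma$. Its matrix $R^u(0)$ is singular.

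By (8), there are vectors $a_1,\dots,a_L$, not all zero, with $\sum_ja_j\cdot\xi_j^u(t)=0$ for all $t\le0$. Let $j$ be the first index with $a_j\ne0$. Applying $d/dt+1$ a total of $j$ times gives

$$a_j\cdot u=-\sum_{l>j}a_l\cdot\xi^u_{l-j}\qquad\text{almost everywhere}.$$

The right side is Lipschitz. The function $k(\sigma(t),z,\xi(t))$ has locally bounded variation, because $\sigma$ is monotone and $\xi$, the $c_i$ and the $k_i$ are Lipschitz. By (10), $a_j\cdot\psi(\xi(t))$ agrees almost everywhere with a function of locally bounded variation. Being continuous, it has locally bounded variation itself. Dividing by $|\xi|$ and using Lemma 2, we find that $\omega=\xi/|\xi|$ is constant on every interval where $\xi\ne0$.

Such an interval exists because $\tau(0)>0$. On a maximal one, put $\lambda=\frac d{dt}\log|\xi|$. Equation (3) gives $(\lambda+1)\omega_l=\omega_{l-1}$ for $l\ge2$. It follows that $\omega_L\ne0$ and that $\lambda$ is constant. An exponential has no zeros, so the interval is all of $(-\infty,0]$. Boundedness forces $\lambda\ge0$.

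By (3) again, $\xi=e^{\lambda t}\Xi(\lambda)v$ and $(u,y)=e^{\lambda t}v$ almost everywhere, for some $v\ne0$. By (8), $X(t)=e^{\lambda t}X(0)$. Hence $v\in G_\theta(\lambda)$, say $v=T_z(\lambda)e$. But (iii) and (5) now give, almost everywhere,

$$|u-k(\sigma,z,\xi)|\ge\nu e^{\lambda t}|e|>|\psi(\xi)|.$$

This contradicts (10).

*Step 5: the network.* Fix a $\delta$ for which there is no bounded past. Lemma 1 applies to the closed-loop fields $E_\theta$. Let $\epsilon,\Gamma,\mu$ now denote its constants.

On the $\ell^1$ unit sphere of the variable $\chi=(w,y)$, approximate $(F,H)$ uniformly by a finite sum $\sum_ld_l\operatorname{ReLU}(a_l\cdot\chi+b_l)$. Such sums are dense in the continuous maps on any compact set (Leshno, Lin, Pinkus & Schocken 1993). Replace each $b_l$ by $b_l\|\chi\|_1$. Both $\chi$ and $\|\chi\|_1$ are linear in the units $\operatorname{ReLU}(\pm\chi_i)$, so we obtain a network with two hidden layers and no biases. By homogeneity, a sufficiently good approximation changes $E_\theta(\zeta)$ by at most $\epsilon|\zeta|/3$ everywhere.

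Restoring the nonlinear plants changes the field by at most $\epsilon|\zeta|/3$ in a ball independent of $\theta$. Lemma 1 gives the exponential estimate, which in turn keeps small solutions inside that ball. For linear plants no such restriction is needed.

Finally, choose $\Delta>0$ with $\Gamma e^{-\mu\Delta}\le1/2$. Cut the time axis at the jumps of $\theta(t)$, and subdivide so that every piece, except possibly a shorter first one, has length between $\Delta$ and $2\Delta$. For small $\epsilon_0$, freezing $\theta$ on a piece changes $E_\theta(\zeta)$ by at most $\epsilon|\zeta|/3$. Each piece after the first then halves the norm, and within any piece the norm grows by at most a factor $\Gamma$. This gives the last assertion. □

Equation (9) has the form of the gating mechanism of Back & Chen, with the gate produced inside the network. While the plant is unidentified, the common controller $k_0$ is used. The rough term $\psi$ makes every motion informative unless it is a real exponential, and condition (R) is exactly what is needed to exclude the nondecaying ones. Once the plant is identified well enough, the memory $R$ fades more slowly than the signals, so the identification survives as the whole state tends to zero. Whenever any regular controller solves the problem, this mechanism solves it too.

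### 2.3 Explicit Criteria

Suppose that $m=1$, and put

$$U_\theta(s)=\big(\det(s-A),\ C\operatorname{adj}(s-A)B\big).$$

Call two plants *opposed at* $\lambda\ge0$ if $U_\theta(\lambda)$ is a negative multiple of $U_{\theta'}(\lambda)$. We have $T_\theta=U_\theta/\det(s-\hat A)$, and the denominator is positive on $[0,\infty)$. So $T$ may replace $U$ in this definition.

**Theorem 2** *Let $m=1$, under the standing assumptions.*

*(a) A regular controller, or equivalently a ReLU network, stabilizes the family if and only if no two plants are opposed at any $\lambda\ge0$.*

*(b) A Lipschitz controller stabilizes the family if and only if no two plants are opposed at $\lambda=0$. For linear plants, this condition is necessary even for local asymptotic stabilization by a continuous controller.*

**Proof.** (a) If no two plants are opposed, $\Sigma_0$ is the disjoint union of the two compact sets $\{(\lambda,\pm T_z(\lambda)/|T_z(\lambda)|)\}$. Setting $\rho=\pm1$ on them proves (R).

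Conversely, assume (R). The map $(e,v)\mapsto\rho(\lambda,T_\theta(\lambda)e,v)$ has Brouwer degree $1$ at the origin, since letting $\lambda\to\infty$ deforms it to the identity. For opposed plants, the two maps differ by the orientation-reversing substitution $e\mapsto-ce$ with $c>0$. They cannot both have degree $1$.

(b) For sufficiency, define $\rho=\pm1$ as above on the slice $\lambda=0$ only. Repeat Step 1 with

$$g=(1-\sigma)\rho(0,T_z(0)e)+\sigma e,$$

testing the fit only at $\lambda=0$. Since $g$ has the sign of $e$, we obtain (i), (ii), and (iii) at $\lambda=0$. In Step 2 use

$$\psi(\xi)=\eta|\xi|\,\varphi\big(\xi/|\xi|,\ \cos(2\pi\log_2|\xi|)\big),$$

an oscillating gain in the spirit of Nussbaum (1983). The controller still commutes with doubling, which is the only scaling used in Step 4 and Lemma 1. In Step 4, Lemma 2 now also forces $|\xi|$ to be constant. Hence $\lambda=0$, and the same contradiction results.

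In Step 5, approximate $(F,H)(\chi)/|\chi|$ by a smooth function on the compact manifold of nonzero vectors modulo doubling. Multiplying by $|\chi|$ gives a globally Lipschitz controller, and the rest of that step is unchanged.

For necessity, note that exponential stability of a Lipschitz field survives a perturbation of size $o(|\zeta|)$. So a Lipschitz stabilizer also stabilizes the linearizations, and it is enough to prove the last sentence of (b). If the origin is asymptotically stable for a continuous field $E$, then $-E$ has local degree $1$ there (Krasnosel'skii & Zabreiko 1984; see also Coron 2007). Consider

$$\Psi(x,e,w)=\big(-\hat Ax-Be,\ \ e+Dx-H(w,Cx),\ \ -F(w,Cx)\big).$$

Use its middle component $e'$ as a coordinate in place of $e$. This change of coordinates is a shear, so it preserves degree. Then $\Psi=(-Ax-BH-Be',\,e',\,-F)$. Deforming $Be'$ to zero shows that $\Psi$ has the degree of minus the closed-loop field, namely $1$.

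Alternatively, use the shear $x'=x+\hat A^{-1}Be$. The first component becomes $-\hat Ax'$, and $\det(-\hat A)>0$. Deforming $x'$ to zero in the other components shows that

$$(e,w)\mapsto\big(M(0)e-H(w,N(0)e),\ -F(w,N(0)e)\big)$$

has degree $1$. As in (a), this cannot hold for two plants opposed at $0$. □

The condition in (a) involves only pairs. For a finite family with rational coefficients it is decidable by real quantifier elimination. When also $p=1$, it is the classical parity condition for two plants. So a compact family of scalar plants has a stabilizing ReLU network exactly when each pair has a common linear stabilizer.

For linear controllers, the classical genericity theorem covers up to $\max(m,p)$ plants (Ghosh & Byrnes 1983). For networks with two or more measured outputs, the number of plants is unrestricted.

**Theorem 3** *Fix $n,m\ge1$, $p\ge2$ and any finite number of plants. For Lebesgue-almost every choice of their linearizations, one ReLU network stabilizes them all.*

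**Proof.** Outside a null set, all the linearizations are controllable and observable, and no two have a common eigenvalue. We claim that, outside a further null set, $G_\theta(\lambda)\ne G_{\theta'}(\lambda)$ for all $\theta\ne\theta'$ and $0\le\lambda<\infty$.

If $\lambda$ is an eigenvalue of one of the two plants, only its subspace contains a vector $(0,y)$ with $y\ne0$. Otherwise equality means $P_\theta(\lambda)=P_{\theta'}(\lambda)$. For fixed $\lambda$, this imposes at least $p\ge2$ independent linear conditions on $C_\theta$. The union over $\lambda$ is a semialgebraic set of positive codimension, which proves the claim. For $m=1$, Theorem 2 now applies.

Let $m\ge2$. Generically $C_\theta B_\theta-C_{\theta'}B_{\theta'}$ has rank at least two, and hence so does the rational matrix $P_\theta-P_{\theta'}$. Thus $G_\theta(\lambda)\cap G_{\theta'}(\lambda)$ has dimension at most $m-2$, except at finitely many finite $\lambda$, where its dimension is at most $m-1$.

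Choose $\Lambda>0$ beyond all real eigenvalues, and put $\rho=u/|u|$ for $\lambda\ge\Lambda$. We extend $\rho$, one plant at a time, to the cylinders

$$Y_\theta=\{(\lambda,v):0\le\lambda\le\Lambda,\ v\in G_\theta(\lambda),\ |v|=1\}\cong[0,\Lambda]\times S^{m-1}.$$

Projection onto the end $\lambda=\Lambda$, followed by $u/|u|$, gives a map $\rho_\theta:Y_\theta\to S^{m-1}$. The intersection $W$ of $Y_\theta$ with the earlier cylinders is compact and semialgebraic, of dimension at most $m-2$. Triangulate $Y_\theta$ with $W$ and the end as subcomplexes.

Since $S^{m-1}$ is $(m-2)$-connected, $\rho_\theta|_W$ is homotopic to the map already defined on $W$, relative to the points with $\lambda=\Lambda$. The homotopy extension property gives the required extension to $Y_\theta$. Hence (R) holds with $r=0$. □

### Examples

*ReLU units can succeed where smooth units fail.* Let $P(s)=(s-1-d)/(s^2-1)$ with $d>0$. No two positive multiples of $P$ are opposed. So one ReLU network globally stabilizes $jP$ for all $j$ in any given compact subset of $(0,\infty)$.

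For small $d$, no $C^1$ controller stabilizes even $P$, $2P$ and $3P$ (compare Tannenbaum 1980). Its linearization $u=K(s)y$ would stabilize all three. Then $PK$ would omit the values $1,\frac12,\frac13$ in the right half-plane, with a pole at $1$ and a zero at $1+d$. By Montel's theorem, functions omitting these values are spherically equicontinuous at $1$, so $d$ cannot be arbitrarily small.

*Universal approximation does not settle the question.* For $\dot x=x\pm u$, $y=x$, we have $U_\pm(\lambda)=(\lambda-1,\pm1)$. These plants are opposed at $\lambda=1$ and not at $0$. A Lipschitz controller stabilizes both, but no finite network of smooth and ReLU units does.

*With two inputs, finite subfamilies do not decide.* Let $\dot x=x+e^{i\theta}u$ and $y=x$, with $x,u\in\mathbb C=\mathbb R^2$. Then $G_\theta(\lambda)$ is given by $e^{i\theta}u=(\lambda-1)y$.

Suppose that $\theta$ ranges over a closed interval of length less than $2\pi$. For $2\le\lambda\le3$, the point of $\Sigma_0$ determines $\theta$ continuously. Condition (R) holds with $\rho=y$ for $\lambda\le2$, $\rho=e^{i(3-\lambda)\theta}u$ for $2\le\lambda\le3$, and $\rho=u$ for $\lambda\ge3$.

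For the full circle, the homotopy

$$(u,v)\mapsto(1+\cot t,\ u\cos t,\ |u|\sin t,\ v),\qquad 0\le t\le\pi/2,$$

moves the sphere at infinity, within $\Sigma_r$, into the contractible hemisphere where $\lambda=1$, $u=0$ and $y\ge0$. No retraction exists for any $r$. Thus every proper closed subfamily has a stabilizing network, and the whole family has none.

## 3 Conclusions

For compact continuous-time families with a common equilibrium and stabilizable, detectable linearizations, condition (R) decides whether one fixed-weight network of smooth and ReLU units can achieve local exponential stabilization. Whenever it can, a bank of controllers with an internally computed gate suffices. The activation function matters: smooth networks inherit the limitations of linear controllers at the equilibrium, whereas ReLU networks remain nonlinear at every scale.

The proof uses compactness. It gives no bound on the size of the network or on its transients, and it does not show that training finds the weights. These questions remain open, as does the corresponding global problem for nonlinear plants.
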